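# THE COST OF FRESH PATHS IN LOOK-AHEAD MONTE CARLO ALGORITHMS FOR BERMUDAN OPTIONS

Claude

*Autonomous unpublished manuscript*

Regression algorithms for optimal stopping either reuse one set of simulated paths or draw fresh paths at every exercise date. We show that the two behave very differently when the number $T$ of dates in a fixed time interval grows. Throughout, the regression estimates the continuation value minus the payoff. For regime-switching models with additive Brownian noise we determine the critical number $n$ of fresh paths per date for every fixed look-ahead $w$. Its order is $1$ for $w=0$, $\log T$ for $w=1$ and $T^{(w-1)/(w+1)}$ for $w\ge2$. Above this order the computed rule is asymptotically optimal, and below it the rule exercises immediately. With reused paths any $n\to\infty$ suffices. We then consider uniformly elliptic diffusions and full look-ahead. Least squares with a fixed bounded basis, on a smooth bounded domain where the payoff is smooth and has no critical point, exercises no later than the first entry into that domain if $\log^{10}T\le n\le T/\log^{10}T$ fresh paths are used. With reused paths, piecewise constant regression on separated cells is consistent uniformly in $T$ for bounded continuous quasimartingale payoffs.

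## 1. Introduction

The arbitrage free price of an American option is the value of an optimal stopping problem. To compute it by simulation, one restricts exercise to $T+1$ equally spaced dates and solves the Bermudan problem

$$V_0=\sup_{\tau}\mathbf E\{f_\tau(X_\tau)\}.\tag{1.1}$$

Here $X_0,\dots,X_T$ is a Markov process, $f_t$ is the discounted payoff and $\tau$ runs over the stopping times with values in $\{0,\dots,T\}$. A good approximation of the American price requires a large $T$.

The standard algorithms go backward in time and solve one regression problem per date. Tsitsiklis and Van Roy [13] regress the estimated option value of the next date. Longstaff and Schwartz [10] regress the cash flow produced by the exercise rule computed so far. Egloff [7] connected the two by a look-ahead parameter $w$: the rule is followed for up to $w$ further periods, after which an estimated value is substituted.

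When the same paths serve at all dates, the regression problems are dependent. This complicates the analysis [6, 7, 16] and causes a foresight bias [15]. Egloff, Kohler and Todorovic [8] avoided the dependence by drawing fresh continuations of the paths at every date, and they selected $w$ by maximizing a simulated lower bound for the price. Independent simulation at each date also underlies the analysis of Bayer, Redmann and Schoenmakers [5] and the algorithmic template of Ludkovski [11].

The error bounds in these papers are upper bounds that deteriorate with $T$. They do not tell whether fresh paths change the behavior of the algorithm, or what the look-ahead costs. The lower bounds of Glasserman and Yu [9] concern the number of basis functions and not the number of dates.

In this paper we answer both questions in the American limit $T\to\infty$, for algorithms which regress the continuation value minus the payoff. In regime-switching models with additive Brownian noise, where the regression has no approximation error, the critical orders of the number $n$ of paths are as follows (Theorem 4.1).

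| look-ahead | $w=0$ | $w=1$ | fixed $w\ge2$ |
|---|---|---|---|
| fresh paths | $1$ | $\log T$ | $T^{(w-1)/(w+1)}$ |
| reused paths | $1$ | $1$ | $1$ |

Below the critical order the failure is complete: the computed rule exercises at once, and the whole time value of the option is lost. In the model with one regime and constant positive drift, the threshold for full look-ahead is $\kappa T/\log T$ with an explicit $\kappa$. There the selection rule of [8] fails for $n=o(T/\log T)$ as soon as full look-ahead is among its candidates (Proposition 5.1).

For full look-ahead the separation extends to uniformly elliptic diffusions in any dimension. With fresh paths, every linear regression estimate whose weights are sufficiently spread out collapses on smooth domains where the payoff has a nonzero gradient (Theorem 4.3). With reused paths, a partitioning estimate on separated cells is consistent uniformly in $T$, with no assumption on the exercise boundary (Theorem 4.5).

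It is known that the advantage of a single decision vanishes with the time step; see Baird [4] and Tallec, Blier and Ollivier [12]. This alone would suggest that every variant needs $n\gg T$. The actual thresholds come from a different mechanism. With fresh paths, the estimates form $w+1$ interleaved independent random walks, and all of them restart from zero when one becomes negative. The time value is found only if all of them stay positive for about $T/n$ steps. By the classical square root law for persistence (see [2]), this has probability of order $(n/T)^{(w+1)/2}$, and there are at most $T$ attempts. With reused paths, the noise of successive dates telescopes.

Section 2 recalls the regression representation of the problem, and Section 3 defines the algorithms. The main results are stated in Section 4 and applied to two examples in Section 5. All proofs are in Section 6.

## 2. Discrete time optimal stopping and timing values

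Let $X(s)$, $0\le s\le1$, be a Markov process and $F(s,x)$ a discounted payoff. Put

$$\delta=1/T,\qquad X_t=X(t\delta),\qquad f_t=F(t\delta,\cdot)\qquad(t=0,\dots,T).$$

The continuation value and the timing value are

$$q_t(x)=\sup_{t<\tau\le T}\mathbf E\{f_\tau(X_\tau)\mid X_t=x\},\qquad u_t=q_t-f_t,$$

with $u_T=0$. The rule $\tau_t^*=\min\{r\ge t:u_r(X_r)<0\}\wedge T$ is optimal from date $t$ on.

Let $w\in\{0,1,\dots\}\cup\{\infty\}$ and $\rho=\tau^*_{t+1}\wedge(t+w+1)$. Subtracting the payoff from formula (2.13) of [8] gives

$$u_t(x)=\mathbf E\{f_\rho(X_\rho)+u_\rho^+(X_\rho)-f_t(X_t)\mid X_t=x\}.\tag{2.1}$$

We call $w=\infty$ full look-ahead.

## 3. Monte Carlo algorithms with reused and with fresh paths

Generate $n$ independent copies of $X$, the *original paths*, and denote their positions at date $t$ by $X_{i,t}$. Set $\hat u_T=0$. Given $\hat u_{t+1},\dots,\hat u_T$, define for any path

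$$\hat\tau_{t+1}=\min\{r>t:\hat u_r(X_r)<0\}\wedge T,\qquad \rho=\hat\tau_{t+1}\wedge(t+w+1),$$

and the response

$$U=f_\rho(X_\rho)+\hat u^+_\rho(X_\rho)-f_t(X_t).\tag{3.1}$$

Then $\hat u_t$ is a regression estimate computed from pairs $(X_{i,t},U_{i,t})$, $i=1,\dots,n$. There are two ways to obtain the responses.

- **Reused paths.** $U_{i,t}$ is evaluated on the $i$th original path, as in [7, 10].
- **Fresh paths.** $U_{i,t}$ is evaluated on a new path started from $X_{i,t}$ at date $t$, as in [8]. Given the original paths, all new paths are independent.

Regressing the timing value is the convention of [11]. For least squares on a linear space that contains $f_t$, it gives the same decisions as regressing the cash flow.

The output is the rule $\hat\tau=\min\{t\ge0:\hat u_t(X_t)<0\}\wedge T$, applied to an independent path. Its loss is

$$\Delta=V_0-\mathbf E^*\{f_{\hat\tau}(X_{\hat\tau})\}\ge0,$$

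where $\mathbf E^*$ denotes expectation with the training data fixed.

## 4. Main theoretical results

We begin with models in which only the sampling error is present. Let $\xi$ be a continuous time Markov chain on a finite set of regimes, with generator $Q$ and an initial law of full support. Let $B$ be an independent Brownian motion. The discounted payoff is

$$Z(s)=\int_0^sg(r,\xi(r))\,dr+\int_0^s\sigma(\xi(r))\,dB(r),\tag{4.1}$$

where $g$ is continuous in time and $\sigma>0$. Thus $X=(\xi,Z)$ and $F(s,a,z)=z$. The timing values depend only on the regime. We use least squares on the indicators of the regimes, so that $\hat u_t(a)$ is the average response of the paths in regime $a$ at date $t$ (zero if there are none). Set

$$n_0^*=1,\qquad n_1^*=\log T,\qquad n_w^*=T^{(w-1)/(w+1)}\quad(w\ge2).$$

**THEOREM 4.1.** *In the model* (4.1), *fix $w<\infty$ and let $T\to\infty$ and $n=n(T)\to\infty$.*

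(a) *With fresh paths and $n/n^*_w\to\infty$, we have $\Delta\to0$ in probability.*

(b) *With fresh paths and $n/n_w^*\to0$, we have $\hat\tau/T\to0$ in probability.*

(c) *With reused paths, $\Delta\to0$ in probability, however slowly $n$ grows.*

**REMARK 4.2.** The critical order does not depend on $Q$, $g$ or $\sigma$. In case (b) the expected payoff of $\hat\tau$ tends to $Z(0)=0$, whatever the price is.

Next we consider a diffusion in $\mathbb R^d$,

$$dX(s)=\mathbf b(X(s))\,ds+\boldsymbol\sigma(X(s))\,dB(s),\qquad X(0)=x_0,\tag{4.2}$$

where $\mathbf b$ and $\boldsymbol\sigma$ are bounded and Lipschitz, and $\boldsymbol\sigma\boldsymbol\sigma^\top$ is uniformly positive definite. This includes nondegenerate Black–Scholes models in logarithmic coordinates. The transition density $p_s(x,y)$ is continuous and satisfies, for $0<s\le1$, the Gaussian bounds [1]

$$C^{-1}s^{-d/2}e^{-C|x-y|^2/s}\le p_s(x,y)\le Cs^{-d/2}e^{-|x-y|^2/(Cs)}.\tag{4.3}$$

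Let $G$ be a bounded open set with $C^2$ boundary. We call the estimate *linear on $G$* if

$$\hat u_t(x)=\sum_{i=1}^nW_{i,t}(x)U_{i,t}\qquad(x\in G),$$

where the weights depend only on the original paths and vanish for $X_{i,t}\notin G$. Outside $G$, the estimate may be any function of the original paths and of the new paths of the dates $\ge t$. The effective sample size is

$$N^{\rm eff}_t(x)=\sum_iW_{i,t}(x)^2\Big/\max_iW_{i,t}(x)^2\qquad(0/0=0).$$

**THEOREM 4.3.** *In the model* (4.2), *let $F$ be bounded and Lipschitz. Assume that on $[0,1]\times G$ it is $C^{1,2}$ with bounded derivatives and that $|\nabla_xF|$ is bounded away from zero there. Use fresh paths, $w=\infty$ and an estimate which is linear on $G$. Assume that for every $s_0>0$, with probability tending to one as $T\to\infty$,*

$$N_t^{\rm eff}(x)\ge(1+n^2/T)\log^9T\qquad\text{for all }x\in G,\ s_0T\le t<T.\tag{4.4}$$

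*Then, with $\tau_G=\inf\{s:X(s)\in G\}$,*

$$\mathbf P\{\hat\tau/T>\tau_G+\varepsilon\}\to0\qquad\text{for every }\varepsilon>0.$$

**REMARK 4.4.** Consider least squares on the paths in $G$ with a fixed vector $\psi$ of bounded basis functions, linearly independent in $L_2(G)$ and without a common zero. Then (4.4) holds whenever

$$\log^{10}T\le n\le T/\log^{10}T.\tag{4.5}$$

Indeed, by (4.3) and Hoeffding's inequality, with probability tending to one the empirical Gram matrices of all dates $t\ge s_0T$ have eigenvalues at least some $c>0$. The weights of the points in $G$ are $\alpha\cdot\psi(X_{i,t})$ for a vector $\alpha\ne0$. Hence $\sum_iW_{i,t}^2\ge cn|\alpha|^2$ and $\max_iW_{i,t}^2\le C|\alpha|^2$, so that $N^{\rm eff}_t\ge cn/C$.

For the positive result, a *cell system* is a finite family of pairwise disjoint compact convex sets with nonempty interiors, one of which has $x_0$ in its interior. On a cell, $\hat u_t$ is the average response of the paths in that cell. On empty cells and outside the cells it is zero, so the option is held there.

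A sequence of cell systems $\mathcal C_j$ is *exhaustive* if the largest diameter tends to zero and, in every ball, the volume not covered by cells tends to zero. One may take the cubes of a fine grid in a large box and shrink them slightly.

**THEOREM 4.5.** *In the model* (4.2), *let $F$ be bounded and continuous, and let $F(s,X(s))$ be the sum of a martingale and an adapted continuous process of integrable total variation. Let $\mathcal C_j$ be exhaustive. Denote by $\Delta_{j,n,T}$ the loss obtained with $\mathcal C_j$ and $w=\infty$ when the first $n$ of a sequence of independent copies of $X$ are reused. Then*

$$\lim_{j\to\infty}\ \limsup_{n\to\infty}\ \sup_{T\ge1}\Delta_{j,n,T}=0\qquad\text{a.s.}$$

**REMARK 4.6.** The last two theorems can be applied to the same estimate. Assume in addition that $F$ is Lipschitz, and $C^{1,2}$ with nonzero gradient near $[0,1]\times\{x_0\}$. Take cells with $C^2$ boundaries, fix a large $j$, and let $T\to\infty$ under (4.5). With reused paths the loss is eventually as small as we wish. With fresh paths the expected payoff tends to $F(0,x_0)$, by Theorem 4.3 applied to the interior of the cell containing $x_0$.

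**REMARK 4.7.** The exact orders for finite $w$ are proved only in the model (4.1). Theorem 4.5 gives no rate, and its proof uses that different cells do not touch. None of our results conflicts with [8], where $T$ is fixed.

## 5. Behavior in two examples

Consider first the model (4.1) with one regime and constant $g>0$. It is optimal to wait until maturity, and $V_0=g$. With reused paths the responses telescope, and every look-ahead gives the same recursion

$$\hat u_t=\hat u_{t+1}^++\frac1n\sum_{i=1}^n(Z_{i,t+1}-Z_{i,t}).$$

By Theorem 4.1(c), any $n\to\infty$ then suffices, for any choice of the look-ahead. For fresh paths, let $\Phi$ be the standard normal distribution function and

$$\kappa=-\frac{\sigma^2}{g^2}\int_0^\infty\log\Phi(\sqrt x)\,dx\approx0.56\,\frac{\sigma^2}{g^2}.$$

**PROPOSITION 5.1.** *In this model use fresh paths and let $T\to\infty$.*

(a) *Let $w=\infty$. If $\liminf n\log T/T>\kappa$, then $\Delta\to0$ in probability. If $\limsup n\log T/T<\kappa$, then $\hat\tau/T\to0$ in probability.*

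(b) *Choose the look-ahead as in* (3.19) *of* [8]: *at each date, compute one estimate per candidate on a learning sample, and keep one whose rule has the largest average payoff on a disjoint validation sample. If full look-ahead is a candidate and $n=o(T/\log T)$, then $\hat\tau/T\to0$ in probability.*

The candidates in the experiments of [8] are $w=0$, $w=4$ and full look-ahead. In this example their critical orders are $1$, $T^{3/5}$ and $T/\log T$. The data-dependent choice needs at least the order of the most expensive one.

The second example is the Black–Scholes put, $F(s,x)=e^{-rs}(K-e^x)^+$. Follow [10] and regress on polynomials in the stock price of a fixed positive degree, using the paths in the money, localized to $G=(-A,\log K)$. On $G$ the payoff lies in the regression space, so subtracting it changes nothing. Under (4.5), the rule computed from fresh paths exercises, in the limit, no later than the first entry into $G$. In particular, the resulting lower bound for a put at the money tends to zero.

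On the other hand, Theorem 4.5 applies to this put by Tanaka's formula. It also applies to the strangle spreads on baskets studied in [8], which are linear combinations of puts and a constant.

## 6. Proofs

Constants $c,C>0$ do not depend on $n$ or $T$ and may change from line to line. We start with a version of the classical persistence estimates.

**LEMMA 6.1.** *Let $\beta$ be a standard Brownian motion, and let $0=v_0<v_1<\cdots$ have all gaps in $[c_1,c_2]\subset(0,\infty)$.*

(i) *For $\nu\ge0$, let $\theta$ be the first $l$ with $\beta(v_l)+\nu v_l<0$. Then $\mathbf P\{\theta>l\}\le C(\nu+l^{-1/2})$ for $l\ge1$.*

(ii) *Given $A,\nu_0>0$, there is $c>0$ such that for $0<\nu\le\nu_0$,*

$$\mathbf P\{\beta(v_l)>A\nu v_l\text{ for }1\le l\le\lceil\nu^{-2}\rceil\}\ge c\nu.$$

**PROOF.** (i) By monotonicity we may assume $l^{-1/2}\le\nu\le1$. Put $S_i=\beta(v_i)+\nu v_i$. A standard normal variable $N$ satisfies $\mathbf P\{N>y+z\mid N>y\}\le e^{-z^2/2}$ for $y,z\ge0$. Hence, given $\theta<\infty$, the overshoot $-S_\theta$ exceeds $z$ with probability at most $e^{-z^2/(2c_2)}$. Optional stopping of the martingale $e^{-2\nu S_i}$ gives

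$$1=\mathbf E\{e^{-2\nu S_\theta};\theta<\infty\}\le(1+C\nu)\mathbf P\{\theta<\infty\},$$

so $\mathbf P\{\theta=\infty\}\le C\nu$.

The events $\{\theta>l\}$ and $\{S_i\ge0\text{ for all }i>l\}$ are increasing in the independent increments. The second has probability at least $c$ by Brownian scaling, because $v_l\ge c_1\nu^{-2}$. Harris' inequality yields $c\,\mathbf P\{\theta>l\}\le\mathbf P\{\theta=\infty\}$.

(ii) With probability at least $c$ we have $\beta(c_1)-A\nu c_1\ge1$. Brownian motion with drift $-A\nu$, started at $1$ and killed at $0$, has at time $v$ the density

$$(2\pi v)^{-1/2}e^{-(y-1+A\nu v)^2/(2v)}(1-e^{-2y/v}).$$

For $v=c_2\lceil\nu^{-2}\rceil$ its integral over $1/\nu\le y\le2/\nu$ is at least $c\nu$. □

We now fix the notation for Theorem 4.1. Put

$$m=w+1,\qquad\mu=\sqrt{n/T},\qquad y_k(a)=\hat u_{T-k}(a).$$

The index $k$ counts the dates backward. A positive fraction of the original paths start in a given regime and never jump. So, with probability tending to one, every regime contains at least $c_0n$ original paths at all times. For fresh paths we condition on original paths with this property, and $\mathcal G_k$ denotes the information available once $y_k$ is computed.

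Fix a regime $a$, which we often omit from the notation. Call $k$ a *reset* if $k=0$ or $y_k(a)<0$. For $k\ge1$, let $k^-$ be the last reset before $k$, and put

$$j_k=\min(m,k-k^-),\qquad D_k=y_k-y^+_{k-j_k}.$$

We call $(k-j_k,k]$ the *window* of $k$. Then

$$y_k=\sum_{k^-<l\le k,\ l\equiv k\ ({\rm mod}\ m)}D_l,\tag{6.1}$$

and the windows of these $l$ partition $(k^-,k]$. A path which is in regime $a$ at date $t=T-k$ and does not jump for $j_k$ periods has the response

$$U=Z_{t+j_k}-Z_t+y^+_{k-j_k}.\tag{6.2}$$

**LEMMA 6.2.** *Use fresh paths. Let $k_0$ be a reset and $\zeta\le\infty$ the distance to the next one. Conditionally on $\mathcal G_{k_0}$, the following hold.*

(i) *$\mathbf P\{\zeta>l\}\le C(\mu+l^{-1/2})^m$ for $1\le l\le T-k_0$.*

(ii) *Given $A,\nu_0$, there is $c>0$ with the following property. If $\mu\le\nu\le\nu_0$ and $l=m\lceil\nu^{-2}\rceil\le T-k_0$, then with probability at least $c\nu^m$ we have $\zeta>l$ and $y_k\ge A/(\nu\sqrt{nT})$ for $k_0+l-m<k\le k_0+l$.*

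**PROOF.** Up to the next reset, $j_k=\min(m,k-k_0)$. Call $k$ *quiet* if none of the new paths started in regime $a$ at this index jumps within $m$ periods. These events are independent of each other and of the Brownian motions, and each has probability at least $e^{-C\mu^2}$. By (6.2), at a quiet index up to the next reset,

$$|\sqrt{nT}D_k-N_k|\le C\mu.$$

Here $N_k$ is $\sigma(a)\sqrt{nT}$ times the average Brownian increment over $\min(m,k-k_0)$ periods. The $N_k$ are independent centered Gaussian variables whose variances are bounded above and away from zero.

For (i) we may assume $\mu\le1$ and $l\ge m$. In one residue class modulo $m$, let $\theta$ be the first step at which the sum of the $N_k+C\mu$ is negative. If the first $\theta$ indices of the class are quiet, then (6.1) shows that a reset has occurred by that step. By Lemma 6.1(i), for $i\le\mu^{-2}$ the probability that this does not happen within $i$ steps is at most

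$$\mathbf P\{\theta>i\}+C\mu^2\mathbf E(\theta\wedge i)\le C(\mu+i^{-1/2})+C\mu^2(\mu i+\sqrt i)\le Ci^{-1/2}.$$

By monotonicity it is at most $C(\mu+i^{-1/2})$ for all $i$. The $m$ classes are independent, which proves (i).

In (ii), all $l$ indices are quiet with probability at least $e^{-C\mu^2l}\ge c$. Apply Lemma 6.1(ii), with a sufficiently large constant in place of $A$, to each of the $m$ classes. □

**PROOF OF THEOREM 4.1(b).** Here $m\ge2$. Fix $\varepsilon\in(0,1)$ and let $R$ be the number of resets up to $(1-\varepsilon)T$. By Lemma 6.2(i), the probability that there is no later reset is at most

$$C(\mu+(\varepsilon T)^{-1/2})^m\,\mathbf ER\le C_\varepsilon\mu^m\,\mathbf ER.$$

For $m\ge3$, use $R\le T+1$ and $T\mu^m=(n/n_w^*)^{m/2}\to0$.

For $m=2$, Lemma 6.2(ii) with $\nu=i^{-1/2}$ gives $\mathbf P\{\zeta>2i\}\ge c/i$ for $i\le\sqrt T$. So $\zeta\wedge\sqrt T$ has conditional mean at least $c\log T$ at each of the $R$ resets. The sum of these variables is at most $T$ for large $T$. Thus $\mathbf ER\le CT/\log T$, and $\mu^2\mathbf ER\le Cn/\log T\to0$.

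With probability tending to one, every regime therefore has an exercise date before $\varepsilon T$. A path without a jump in $[0,\varepsilon]$ is then stopped by that time. Hence $\limsup\mathbf P\{\hat\tau>\varepsilon T\}\le C\varepsilon$ for every $\varepsilon$, which proves the assertion. □

For parts (a) and (c) we compare with the problem in continuous time. Picard iteration gives a unique continuous solution of

$$h(s,a)=\max_{s\le r\le1}\int_s^r\gamma(v,a)\,dv,\qquad\gamma=g+Qh.$$

It is nonnegative and Lipschitz in $s$, and $\lambda=-\partial_sh-\gamma$ is bounded and nonnegative. Dynkin's formula shows that for every stopping time $\tau\le1$,

$$\mathbf EZ(\tau)=\mathbf Eh(0,\xi(0))-\mathbf E\Big\{h(\tau,\xi(\tau))+\int_0^\tau\lambda(s,\xi(s))\,ds\Big\}.$$

In particular $V_0\le\mathbf Eh(0,\xi(0))$, and

$$\Delta\le\mathbf E^*\Big\{h(\hat\tau\delta,\xi(\hat\tau\delta))+\int_0^{\hat\tau\delta}\lambda(s,\xi(s))\,ds\Big\}.\tag{6.3}$$

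Put $h_k=h(1-k\delta,a)$ and $I_k=\int_{1-k\delta}^1\gamma(s,a)\,ds$, so that

$$h_k=\max_{l\le k}(I_k-I_l)+O(\delta).$$

For $M\ge1$ and $0<\varepsilon\le e^{-M}$, let

$$e_k=\max_a|y_k^+(a)-h_k(a)|,\qquad\varepsilon_k=\varepsilon e^{Mk\delta},\qquad J_k=\int_0^{k\delta}\varepsilon e^{Ms}\,ds\le\varepsilon_k/M.$$

Let $k^*$ be the first $k$ with $e_k>\varepsilon_k$, or $T$ if there is none. We write $o_P(1)$ for random variables which do not depend on the indices and tend to zero in probability.

**LEMMA 6.3.** *Suppose there is $C_1\ge1$ such that, for all such $M,\varepsilon$ and every regime,*

$$|y_k-(I_k-I_{k^-})|\le C_1(J_k-J_{k^-})+o_P(1)\qquad(1\le k\le k^*),\tag{6.4}$$

$$I_k-I_l\le2C_1(J_k-J_l)+o_P(1)\qquad(l\le k\le k^*\text{ resets}).\tag{6.5}$$

*Then $\Delta\to0$ in probability.*

**PROOF.** Let $k\le k^*$, and write $\bar k$ for the last reset not exceeding $k$. By (6.4),

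$$|y_k^+-(I_k-I_{\bar k})|\le C_1J_k+o_P(1).$$

This gives $y_k^+\le h_k+C_1J_k+o_P(1)$. For $l\le k$, together with (6.5) and $y_l^+\ge0$, it also gives

$$I_k-I_l=(I_k-I_{\bar k})+(I_{\bar k}-I_{\bar l})-(I_l-I_{\bar l})\le y_k^++4C_1J_k+o_P(1).$$

Choose $M=8C_1$. Then $e_{k^*}\le\varepsilon_{k^*}/2+o_P(1)$. So with probability tending to one, no $k$ has $e_k>\varepsilon_k$. Since $\varepsilon$ is arbitrary, $\max_ke_k\to0$ in probability. The first term in (6.3) is at most $\max_ke_k$, because $y^+=0$ at exercise.

For the second term, divide $[0,1]$ into $L$ equal intervals. If one of them contains no reset of regime $a$, then (6.4) and $\max_ke_k\to0$ show that the increments of $h_k$ and $I_k$ over it differ by at most $C\varepsilon+o_P(1)$. Their difference is the integral of $\lambda(\cdot,a)$, up to $O(\delta)$. Hence each interval on which this integral is positive contains a reset of $a$ with probability tending to one.

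A path which spends such an interval in regime $a$ is stopped by its end. So the integral in (6.3) receives contributions only from intervals containing a jump and from at most one other interval. Its expectation is at most $C/L$, and $L$ is arbitrary. □

To verify (6.4) and (6.5), associate with a path the process

$$H(s)=Z(s)+\sum_{r\le s}\{h(r,\xi(r))-h(r,\xi(r-))\}.$$

Then $H(s)-\int_0^s\gamma(r,\xi(r))\,dr$ is a martingale whose predictable quadratic variation grows at a bounded rate.

Let $k\le k^*$, and let the path be in regime $a$ at date $t=T-k$. We claim that

$$U-y^+_{k-j_k}=H_{t+j_k}-H_t+E,\qquad |E|\le(2\varepsilon_k+E')\,1_{\{\text{jump within }j_k\text{ periods}\}}.\tag{6.6}$$

Here $E'$ is $C$ times the sum of $\delta$, the oscillation of $Z$ and the number of jumps after the first, the last two taken over the $m$ periods following $t$.

Without a jump, (6.6) is (6.2). Otherwise the path is not stopped before its first jump. If it jumps only once, to $a'$, its response contains $y^+_l(a')$ for some $k-m\le l<k$. This value and $y^+_{k-j_k}(a)$ are within $\varepsilon_k+C\delta$ of the corresponding values of $h$ at the jump time. With further jumps, boundedness of $h$ and of $y^+_l$, $l<k^*$, suffices. This proves (6.6). Since $B$ and $\xi$ are independent,

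$$\mathbf E\{E';\text{ jump within }m\text{ periods}\}=O(\delta^{3/2}).\tag{6.7}$$

**PROOF OF THEOREM 4.1(a).** By (6.6) and (6.7), on $\{k\le k^*\}\in\mathcal G_{k-1}$ we have

$$|\mathbf E\{D_k\mid\mathcal G_{k-1}\}-(I_k-I_{k-j_k})|\le C_1(J_k-J_{k-j_k})+O(\delta^{3/2}),\tag{6.8}$$

where $C_1\ge1$ depends only on $Q$. Moreover, $\mathbf V\{D_k\mid\mathcal G_{k-1}\}\le C\delta/n$. In each residue class, the centered $D_k$ with $k\le k^*$ sum to a martingale of variance at most $C/n$. Doob's inequality and (6.1) give (6.4).

Put $\phi(s)=\gamma(1-s,a)-2C_1\varepsilon e^{Ms}$. Then (6.5) says that the integral of $\phi$ between any two resets up to $k^*$ is at most $o_P(1)$. Call a reset $k_0<k^*$ *favorable* if $\phi(k_0\delta)\ge0$. By (6.8) and the uniform continuity of $\phi$, there are $\eta,c>0$ such that, for large $T$ and favorable $k_0$,

$$\mathbf E\{D_k\mid\mathcal G_{k-1}\}\ge c\delta\qquad\text{for }k_0<k\le(k_0+\eta T)\wedge k^*.$$

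Call $k_0$ *successful* if this range contains no reset. There are at most $1+1/\eta$ successful resets.

Let $\eta'\in(0,1)$ and $\bar\mu=\mu\wedge1$. We show that, for large $T$, a favorable reset $k_0\le(1-\eta')T$ is successful with conditional probability at least $c\bar\mu^m$, where $c$ does not depend on $\eta'$. By the Hájek–Rényi inequality, a martingale starting at zero whose increments have variance at most $C\delta/n$ falls below $-x-c\delta i$ at some step $i$ with probability at most

$$\sum_{i\ge1}\frac{C\delta/n}{(x+c\delta i)^2}\le C\min\Big(\frac1{nx},\frac1{\mu^2}\Big).$$

If $\mu$ exceeds a large constant $\nu_0$, apply this with $x=0$ to the $m$ residue classes. The probability of success is then at least $1/2$. If $\mu\le\nu_0$, first use Lemma 6.2(ii) with $\nu=\mu$, noting that $m\lceil\mu^{-2}\rceil=o(T)$. With probability at least $c\mu^m$, all classes reach the level $A/n$ without a reset. Then apply the inequality with $x=A/n$ and a large $A$.

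Consequently the expected number of favorable resets up to $(1-\eta')T$ is at most $C\bar\mu^{-m}$. Call an interval between consecutive resets *short* if its length is at most $\eta'T$. By Lemma 6.2(i), the short intervals that begin at favorable resets have expected total length at most

$$\eta'T+C\bar\mu^{-m}\sum_{1\le l\le\eta'T}(\bar\mu+l^{-1/2})^m\le C\eta'T+C\bar\mu^{-m}\sum_{l=1}^Tl^{-m/2}.$$

The last sum is of order $\sqrt T$, $\log T$ or $1$ for $m=1$, $m=2$ or $m\ge3$, respectively. In each case the last term is $o(T)$, because $n/n^*_w\to\infty$.

Now integrate $\phi$ between two resets up to $k^*$.

- There are at most $1/\eta'$ intervals which are not short. Each contributes at most $o_P(1)$ by (6.4), since $y<0$ at its end.
- On short intervals beginning at a reset which is not favorable, $\phi$ is at most its modulus of continuity at $\eta'$.
- The remaining intervals contribute at most a variable of mean $C\eta'+o(1)$.

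Letting $\eta'\to0$ proves (6.5), and Lemma 6.3 applies. □

**PROOF OF THEOREM 4.1(c).** We show that, simultaneously for all families of windows which partition an interval $(l,k]$ with $k\le k^*$,

$$\Big|\sum D_{k'}-(I_k-I_l)\Big|\le C_1(J_k-J_l)+o_P(1),\tag{6.9}$$

where $k'$ runs over the right endpoints of the windows. By (6.1) this contains (6.4). It also gives (6.5): summing (6.1) over the resets in $(l,k]$ produces such a family with a nonpositive sum.

Let $N(s)$ be the number of original paths in regime $a$ at time $s$, and put

$$\omega_i(s)=\frac{1_{\{\xi_i(s)=a\}}}{N(s)\vee c_0n},\qquad\bar H(s)=\sum_i\int_0^s\omega_i(r-)\,dH_i(r).$$

With probability tending to one, the $\omega_i$ are the averaging weights at all times. The martingale part of $\bar H$ has variance at most $C/n$. Hence $\bar H(s)=\int_0^s\gamma(r,a)\,dr+o_P(1)$ uniformly in $s$.

Next we bound the effect of freezing the weights over a window. For $j\le m$, let

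$$\mathcal E_{t,j}=\sum_i\int_{t\delta}^{(t+j)\delta}\{\omega_i(t\delta)-\omega_i(r-)\}\,dH_i(r).$$

Let $L$ be the number of jumps of all $n$ paths in these periods, so that $\mathbf EL\le Cn\delta$. The absolute differences of the weights sum to at most $CL/n$, and their squares sum to at most $CL/n^2$. By compensation, the drift and jump parts of $\mathcal E_{t,j}$ have absolute mean $O(\delta^2)$. Conditioning on the chains, we see that the Brownian part has absolute mean at most

$$C\sqrt\delta\,\mathbf E\sqrt L/n\le C\sqrt\delta\,\mathbf EL/n=O(\delta^{3/2}).$$

Thus $\sum_{t,j}|\mathcal E_{t,j}|=o_P(1)$. For every family of windows, the averaged $H$-terms in (6.6) therefore add up to $I_k-I_l+o_P(1)$.

By (6.7), the terms $E'$ contribute $o_P(1)$ in total. The terms $2\varepsilon_{k'}$ contribute at most $C/n$ times the sum of $\varepsilon e^{M(1-s)}$ over all jump times $s\in(1-k\delta,1-l\delta]$ of the $n$ paths. By compensation and Doob's inequality, this is at most $C_1(J_k-J_l)+o_P(1)$. This proves (6.9). □

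**PROOF OF PROPOSITION 5.1.** Put $\nu=(g/\sigma)\sqrt{n/T}$. If the last reset lies $j$ steps back, the estimate with full look-ahead is conditionally normal with mean $gj\delta$ and variance $\sigma^2j\delta/n$. In (a), the resets thus form a renewal process with

$$\mathbf P\{\zeta>l\}=\prod_{j\le l}\Phi(\nu\sqrt j).$$

The function $-\log\Phi(\sqrt x)$ decreases, so $\mathbf P\{\zeta=\infty\}\ge e^{-\kappa T/n}$. Also,

$$\mathbf E\{\zeta;\zeta<\infty\}\le\sum_jje^{-\nu^2j/2}\le C\nu^{-4}.$$

The last reset therefore has mean at most $C\nu^{-4}e^{\kappa T/n}$. Under the first condition this is $o(T)$, so $\hat\tau/T\to1$ and $\Delta=g(1-\hat\tau/T)\to0$.

Under the second condition, $n\le\kappa'T/\log T$ eventually, for some $\kappa'<\kappa$. The product increases with $n$, and comparison with the integral gives

$$\mathbf P\{\zeta>\varepsilon T\}\le T^{-\kappa/\kappa'+o(1)}=o(1/T).$$

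A union bound over the resets shows that $\hat\tau/T\to0$.

In (b), a reset occurs if both the estimate with full look-ahead and the average gain from continuing on the validation sample are negative. These events are conditionally independent, and each has probability at least $\Phi(-\nu\sqrt j)$. For $l=\lfloor\nu^{-2}\wedge\sqrt T\rfloor$ we obtain

$$\mathbf P\{\zeta>l\}\le(1-\Phi(-1)^2)^l=o(1/T),$$

and conclude as before. □

**PROOF OF THEOREM 4.3.** Since $N^{\rm eff}_t\le n$, condition (4.4) implies $n\le T/\log^9T$. Fix $s_0>0$ and put

$$t_0=\lceil s_0T\rceil,\qquad k=\lceil c_1\log^2T\rceil,\qquad r=c_2\sqrt{k\delta\log T}.$$

The constant $c_1$ will be chosen below. By the exponential martingale inequality we can fix $c_2$ so that, from any starting point, a path moves by more than $r$ within some time interval of length $(k+1)\delta$ with probability at most $T^{-4}$.

The *layer* consists of the points of $G$ within distance $r$ of $\partial G$, and the *bulk* is the rest of $G$. By (4.3) and Chernoff's bound, with probability tending to one at most $C(nr+\log T)$ original paths lie in the layer at each date $t\ge t_0$. We condition on original paths satisfying this and (4.4). Let $\mathcal D_t$ be the information in the new paths of the dates $\ge t$.

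Say that a path *lingers from $t$* if there are $k$ consecutive dates $s\in\{t,\dots,T-1\}$ with $X_s\in G$ and $\hat u_s(X_s)\ge0$. Introduce independent test paths, one started from $(0,x_0)$ and one from each $(t',X_{i,t'})$. For each, only dates after its start are counted. There are at most $T^2$ of them. Let $A_t\in\mathcal D_t$ be the event that, given the data, each test path lingers from $t$ with probability at most $T^{-4}$. Then $A_t\subset A_{t+1}$, and $A_T$ always holds.

We claim that for large $T$, $t_0\le t<T$ and $x\in G$,

$$\mathbf P\{\hat u_t(x)<0\mid\mathcal D_{t+1}\}\ge c/\sqrt k\qquad\text{on }A_{t+1},\tag{6.10}$$

with $c$ independent of $c_1$.

Write $W_i=W_{i,t}(x)$ and $v=\sum_iW_i^2$. Call a new path *exceptional* if it lingers from $t+1$ or violates the above bound on its movement. On $A_{t+1}$ this has probability at most $2T^{-4}$.

*The bulk.* By (4.4), the layer carries at most a fraction $C(nr+\log T)/N_t^{\rm eff}=o(1)$ of $v$. A nonexceptional path started in the bulk stays in $G$ for $k$ periods and is stopped within them. Let $\rho_i$ be the stopping date of path $i$, truncated at $t+k$, and consider

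$$M=\sum_{i\in\rm bulk}W_i\int_{t\delta}^{\rho_i\delta}K_i(s)\cdot dB_i(s).$$

Here $K_i=\boldsymbol\sigma^\top\nabla_xF$ while the path is in $G$, and $K_i$ is a fixed unit vector otherwise. Since $t+1\le\rho_i\le t+k$, the variable $M$ is the terminal value of a continuous martingale whose total quadratic variation lies in $[c\delta v,Ck\delta v]$.

By the Dambis–Dubins–Schwarz theorem, $M$ is the value of a Brownian motion at some time in this interval. That Brownian motion stays below $-3\sqrt{\delta v}$ on the whole interval with probability at least $c/\sqrt k$, by scaling and the reflection principle. If no path is exceptional, Itô's formula gives

$$\Big|\sum_{i\in\rm bulk}W_iU_{i,t}-M\Big|\le Ck\delta\sqrt{nv}=o(\sqrt{\delta v}).$$

So the bulk sum is below $-2\sqrt{\delta v}$ with probability at least $c/\sqrt k-2nT^{-4}$.

*The layer.* Consider a new path started at $y_0\in G$. As $\partial G$ is $C^2$, there is $r_0\in(0,1]$ such that for each $\ell\in[8r,r_0]$ some ball $B(z,\ell)\subset G$ contains $y_0$. A nonexceptional path which comes within distance $\ell-2r$ of $z$ is stopped at most $k+1$ periods later, at the latest while still in this ball.

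On the annulus $\ell-2r\le|y-z|\le2\ell$, let

$$\varphi(y)=(1-2r/\ell)^{-p}-(|y-z|/\ell)^{-p}.$$

For a large fixed $p$, uniform ellipticity shows that the generator applied to $\varphi$ is at most $-c/\ell^2$. Moreover, $\varphi\ge0$ on the annulus, $\varphi\ge c$ on the outer sphere, and $\varphi(y_0)\le Cr/\ell$ if $y_0$ lies in the annulus. By Dynkin's formula, the path leaves the annulus through the outer sphere with probability at most $Cr/\ell$, and its mean exit time is at most $Cr\ell$.

Hence, except with probability $Cr/\ell$, the path is stopped within time $C\ell$ and distance $C\ell$. Since $F$ is Lipschitz and bounded,

$$\mathbf P\{|U|>C\ell\}\le Cr/\ell\quad(8r\le\ell\le r_0),\qquad\text{and so}\qquad\mathbf E|U|\le Cr\log T.$$

As $r=O(\sqrt\delta\log^{3/2}T)$, the layer sum has absolute mean at most

$$C\sqrt{v/N_t^{\rm eff}}\,(nr+\log T)\,r\log T\le C\sqrt{\delta v}\,\frac{(n\sqrt\delta+1)\log^4T}{\sqrt{N_t^{\rm eff}}}=o(\sqrt{\delta v}).$$

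It is conditionally independent of the bulk sum, and (6.10) follows.

*Induction over the dates.* Let $t^*$ be the largest date $t\ge t_0$ at which $A_t$ fails, or $t_0$ if there is none. If a test path lingers from $t^*$, then for some $t\ge t_0$ the event $A_{t+1}$ holds and the path is in $G$ with $\hat u\ge0$ at the dates $t,\dots,t+k-1$. Condition on the test path and apply (6.10) at these $k$ dates. The probability that it lingers from $t^*$ is then at most

$$T(1-c/\sqrt k)^k\le Te^{-c\sqrt k}\le T^{-7},$$

if $c_1$ is large enough. Markov's inequality and a union bound over the test paths give $\mathbf P(A_{t_0}^c)\le T^2\,T^4\,T^{-7}\to0$.

So, with probability tending to one, an independent path from $x_0$ does not linger from $t_0$. If $\tau_G<1-\varepsilon$, this path spends a nonempty open subinterval of $(\tau_G,\tau_G+\varepsilon)$ in $G$. Except on an event whose probability vanishes as $s_0\to0$, the subinterval can be chosen after time $s_0$ and of length at least $s_0$. For large $T$ it contains $k$ dates, and then $\hat\tau/T\le\tau_G+\varepsilon$. □

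For Theorem 4.5 we need a law of large numbers which is uniform over all sets of exercise dates. Fix a cell system $\mathcal C$. A *policy* is a family $S=(S_C)_{C\in\mathcal C}$ of closed subsets of $[0,1]$ containing $1$. It is *finite* if these are finite sets of rationals.

The *exercise times* of a path are $1$ and all $s$ such that $s\in S_C$ and $X(s)\in C$ for some $C$. Write $F(s)=F(s,X(s))$. For a finite policy, let $Y(S)$ be the value of $F$ at the first exercise time, and let

$$\Gamma_C(S)=\sum_{s<1\text{ exercise time},\ X(s)\in C}\{F(s^+)-F(s)\},$$

where $s^+$ is the next exercise time after $s$.

**LEMMA 6.4.** *Almost surely, the sample means of $\Gamma_C(S)$ and of $1_C(X(s))(F(s)-Y(S))$ converge to their expectations, uniformly in $C$, in finite $S$ and in rational $s\in[0,1]$.*

**PROOF.** We use the classical compactness argument; see [14], Example 19.8. The policies form a compact space in the Hausdorff metric. We show that the functions have an integrable envelope and that, at each fixed $(S,s)$, their oscillation over the admissible parameters in a shrinking neighborhood tends to zero almost surely. Dominated convergence and compactness then give finitely many brackets of any prescribed $L_1$-size, which proves the lemma.

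Fix $S$, a cell $C$ and a rational $r$. Let $\theta$ be the first time $\ge r$ in $S_C$ at which $X\in C$. We claim that almost surely on $\{\theta<\infty\}$,

$$\text{there are times in }S_C\text{ arbitrarily close to }\theta\text{ at which }X\in\operatorname{int}C.\tag{6.11}$$

Only countably many points of $S_C$ are isolated from the right. At each of them $X\notin\partial C$ almost surely, and (6.11) holds with $\theta$ itself. Any other point $s$ is the limit of a decreasing sequence $s_l\in S_C$. For the process started at time $s$ from $x\in C$, convexity of $C$ and (4.3) give $\mathbf P\{X(s_l)\in\operatorname{int}C\}\ge c$. By Blumenthal's zero-one law this event occurs infinitely often almost surely. The strong Markov property at $\theta$ proves (6.11).

Take a path for which (6.11) holds for all $C$ and $r$. The cells are at positive distance from each other, so the path passes from one cell to a different one only a finite number $L-1$ of times. As the coefficients are bounded, $\mathbf EL<\infty$. Choose rationals $0=r_0<\dots<r_L=1$ such that the path meets only one cell $C_l$ during $[r_{l-1},r_l]$ and lies in no cell at $r_1,\dots,r_{L-1}$.

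For a policy $S'$, let $\theta_l(S')$ be the first time in $[r_{l-1},r_l]\cap S'_{C_l}$ at which $X\in C_l$, or $\infty$ if there is none. Let $S'\to S$. If $\theta_l(S)=\infty$, then eventually $\theta_l(S')=\infty$, by compactness. Otherwise $\theta_l(S')\to\theta_l(S)$: closedness gives the lower bound and (6.11) gives the upper bound.

For finite $S'$, the sum defining $\Gamma_C(S')$ telescopes within each interval. It equals the sum, over the $l$ with $C_l=C$ and $\theta_l(S')<\infty$, of the increment of $F$ from $\theta_l(S')$ to the next finite $\theta_{l'}(S')$, or to $1$ if there is none. Also $Y(S')=F(\min_l\theta_l(S')\wedge1)$. Both converge as $S'\to S$, and $|\Gamma_C|\le2L\|F\|_\infty$. Finally, $1_C(X(\cdot))$ is almost surely continuous at a fixed $s$. □

**PROOF OF THEOREM 4.5.** For a finite policy $S$, put $S^s=(S_C\cap[s,1])_C$ and $Y(s)=Y(S^s)$. Then $\Gamma_C(S^s)-\Gamma_C(S^{s'})$ is the part of $\Gamma_C(S)$ coming from exercise times in $[s,s')$.

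The algorithm exercises in a cell exactly when the sum of the responses there is negative. Because the paths are reused, its policy $S$ has two properties on the sample:

- the mean of $\Gamma_C(S^s)-\Gamma_C(S^{s'})$ is nonpositive for all $s<s'$;
- the mean of $1_C(X(s))(F(s)-Y(s))$ is nonpositive for all $s\in\{0,\delta,\dots,1\}$.

By Lemma 6.4, almost surely, for every $j$ and $\eta>0$, all large $n$ and all $T$, the computed policy satisfies

$$\sum_C\big(\mathbf E^*\{\Gamma_C(S^s)-\Gamma_C(S^{s'})\}\big)^+\le\eta\qquad(s<s'),\tag{6.12}$$

$$\sum_C\big(\mathbf E^*\{1_C(X(s))(F(s)-Y(s))\}\big)^+\le\eta\qquad(s\in\{0,\delta,\dots,1\}).\tag{6.13}$$

It therefore suffices to consider deterministic policies for $\mathcal C_j$, on grids with $T_j$ periods, which satisfy (6.12) and (6.13) with $\eta_j\to0$, and to show that their losses tend to zero. Denote their cash flows by $Y_j(s)$. Passing to a subsequence, we may assume that $T_j$ is constant or tends to infinity.

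*Step 1.* For $s<s'$ and bounded measurable $\phi\ge0$,

$$\limsup_j\mathbf E\{\phi(X(s))(Y_j(s')-Y_j(s))\}\le0.\tag{6.14}$$

Since $Y_j$ is bounded, we may assume that $\phi$ is continuous. Put $\phi_r(x)=\mathbf E\{\phi(X(s))\mid X(r)=x\}$. For $s=0$ this is a constant. For $0<s<r$ it equals

$$\frac1{p_r(x_0,x)}\int\phi(y)p_s(x_0,y)p_{r-s}(y,x)\,dy.$$

By (4.3) this function, with $\phi_s=\phi$, is continuous on $[s,1]\times\mathbb R^d$.

The difference $Y_j(s')-Y_j(s)$ is the sum of $F(r^+)-F(r)$ over the exercise times $r\in[s,s')$. The term belonging to a date $r$ depends only on the path from $r$ on. By the Markov property, the expectation in (6.14) equals

$$\mathbf E\sum_r\phi_r(X(r))\{F(r^+)-F(r)\}.$$

Divide $[s,s')$ into $L$ equal intervals. On the product of an interval and a cell, replace $\phi_r(x)$ by its value at one point of that product. By (6.12), the resulting expectation is at most $L\|\phi\|_\infty\eta_j$.

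The replacement error $R(r)$ is bounded and adapted, so the martingale part of $F$ does not contribute to the difference. The intervals $(r,r^+]$ are disjoint. Hence the difference is at most $\mathbf E\{\sup_r|R(r)|\cdot\Lambda\}$, where $\Lambda$ is the total variation of the other part of $F$. By continuity and dominated convergence, this vanishes as first $j$ and then $L$ tends to infinity. This proves (6.14).

*Step 2.* Let $s$ be a grid point if $T_j$ is constant, and arbitrary otherwise. For bounded measurable $\phi\ge0$,

$$\limsup_j\mathbf E\{\phi(X(s))(F(s)-Y_j(s))\}\le0.\tag{6.15}$$

Again we may take $\phi$ continuous. Put $s_j=\lceil sT_j\rceil/T_j$. Then $s_j\to s$ and $Y_j(s)=Y_j(s_j)$. The probability that $X(s_j)$ lies in no cell tends to zero by (4.3) if $s>0$, and is zero if $s=0$. Replace $s$ by $s_j$, replace $\phi$ by one of its values on each cell, and apply (6.13).

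*Step 3.* Let $\tau$ be a stopping time with values among $0=r_0<\dots<r_L=1$, all admissible in Step 2. We use the stopping version of the performance difference identity (compare [3]),

$$F(\tau)-Y_j(0)=\sum_{l\le L}1_{\{\tau=r_l\}}\{F(r_l)-Y_j(r_l)\}+\sum_{l<L}1_{\{\tau>r_l\}}\{Y_j(r_{l+1})-Y_j(r_l)\}.$$

Each bracket depends only on the path from $r_l$ on. Under the expectation, each indicator may therefore be replaced by its conditional expectation given $X(r_l)$. Now (6.14) and (6.15) yield

$$\liminf_j\mathbf EY_j(0)\ge\mathbf EF(\tau).$$

If $T_j$ is constant, take $\tau$ optimal. If $T_j\to\infty$, take the supremum over $\tau$. As $F$ is bounded and continuous, this supremum is the American price, which dominates every Bermudan price. In both cases the losses tend to zero. □
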